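\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Typ}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Leaderless Bearing-based Formation Control with White-Noise Disturbances: An Exact Condition for Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which bearings of a leaderless formation converge under a random disturbance that never dies out. The agents are single integrators on a connected undirected graph in $\R^d$, $d\ge2$, the desired bearings are feasible, and the agents are driven by independent isotropic white noises of a common, arbitrary intensity. Under the range-weighted gradient law, the bearing error does not vanish. Under the standard bearing-only gradient law, the formation expands like $t^{1/2}$ and the bearing error has exact order $t^{-1/4}$ in probability. For this law, let $F_k$ consist of edge $k$ and all edges that must shrink to zero length with it when the desired bearings are kept. We prove that the $k$th bearing converges almost surely if and only if $(d-1)|F_k|\ge3$, with one exception: convergence also fails if $d=2$, $F_k$ is a collinear triangle, and $k$ is one of its short sides. In particular, all bearings converge almost surely if $d\ge4$, or if the target is infinitesimally bearing rigid and has at least three agents.
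\end{abstract}

\begin{IEEEkeywords}
Formation control, bearing rigidity, stochastic disturbances, almost sure convergence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{B}{earing-based} formation control specifies a shape by the directions between neighboring agents. Two gradient laws are common for undirected networks. The first descends the squared bearing error and needs ranges as weights \cite{zhao2016}. The second sums the bearing errors of the incident edges and needs bearings only \cite{tron2016,zhao2019,karimian2019}. Without leaders, neither law has a preferred scale, so a disturbance is free to change the size of the formation.

Bae, Kwon, Lim, and Ahn \cite{bae2020} studied both laws under small bounded disturbances, and tested them with random ones. For the first law without leaders, their error bound contains the extreme eigenvalues of a state-dependent matrix over the whole trajectory. They point out that it cannot be computed, and obtain a computable bound by passing to the second law with fixed leaders. More recently, Trinh et al.\ \cite{trinh2026} rejected bounded disturbances in rigid leaderless formations by adaptive sliding-mode laws. Their convergence results assume that the scaling component of the disturbance is zero or has a small integral. Garc\'ia de Marina \cite{marina2026} showed that constant sensor biases make the scale vary linearly and may collapse the formation.

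However, these results do not say what a leaderless formation does in the long run when a random disturbance keeps acting on all of its degrees of freedom, including the scale. We answer this question for both laws of \cite{bae2020}, for single integrators on any connected undirected graph with feasible desired bearings. The disturbances are independent isotropic white noises of a common intensity. We assume neither rigidity, nor small noise, nor a small initial error.

One would expect persistent additive noise and a constant gain to leave a persistent error. This is true for the range-weighted law (Theorem \ref{th:range}). It is false for the bearing-only law, whose error decays like $t^{-1/4}$ in probability while the formation expands like $t^{1/2}$ (Theorem \ref{th:prob}). The main contribution is a necessary and sufficient condition for a given bearing to converge along almost every trajectory of this law (Theorem \ref{th:main}). Collinear triangles in the plane aside, the condition counts the edges that have to collapse together with the given one. Including that edge, three are needed in the plane, two in space, and only one in dimension four or more. When the condition fails, the two agents come arbitrarily close to each other, and their bearing nearly reverses, at arbitrarily late times.

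The mechanism has precedents in probability. For reflected Brownian motion in a widening domain, recurrence is decided by an effective Bessel dimension \cite{pinsky2009,bresar2023}. Diffusions in a positively homogeneous potential that vanishes only at the origin are studied in \cite{chatterjee2009}. Our potential vanishes on a polyhedral cone, and the problem is to decide which edges keep collapsing near its faces. We use Wang's Harnack inequality \cite{wang1997}, its standard consequences for transition densities, and the classical first and second moment methods for hitting problems \cite{dvoretzky1951,kochen1964}.

Section \ref{sec:pre} fixes the notation and introduces collapse sets. Sections \ref{sec:range} and \ref{sec:only} treat the range-weighted and the bearing-only law. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
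\subsection{Graphs and bearings}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n\ge2$ nodes, $m$ edges, and neighbor sets $\mathcal N_i$. Let $d\ge2$. Since bearings ignore translations, we use the Euclidean space of centered configurations
\[
\X=\Big\{x\in\R^{nd}:\sum_i x_i=0\Big\},\qquad D:=\dim\X=d(n-1).
\]
Its ball of radius $R$ about the origin is $B_R$. For an arbitrarily oriented edge $k=(i,j)$, put $z_k(x)=x_j-x_i$ and $g_k=z_k/\|z_k\|$, with $g_k=0$ if $z_k=0$. We also write $z_{ij}$ and $g_{ij}$. The bearing rigidity matrix is $R_b=\partial g/\partial x$.

\begin{Assumption}\label{as:target}
The graph is connected, and the desired bearings are $g_k^*=g_k(p^*)$ for some $p^*\in\X$ with $z_k^*:=z_k(p^*)\ne0$ for all $k$.
\end{Assumption}

The \textit{bearing error} $e$ stacks the vectors $e_k=g_k-g_k^*$. We split each edge vector into its parts along and across the desired bearing:
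\[
\ell_k(x)=g_k^{*T}z_k(x),\qquad y_k(x)=z_k(x)-\ell_k(x)g_k^*.
\]
Let $K=\{x\in\X: y_k(x)=0\ \forall k\}$, and let $w(x)$ be the orthogonal projection of $x$ onto $K^\perp\subset\X$. Put
\[
r=\operatorname{Rank}R_b(p^*)=\dim K^\perp,\qquad \kappa=\dim K=D-r,\qquad \nu=D-\frac r2=\kappa+\frac r2 .
\]
The target is \textit{infinitesimally bearing rigid} if and only if $\kappa=1$ \cite{zhao2016}.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the target, the initial state, and other fixed data, but not on times or radii. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Collapse sets}
The configurations in which every edge has its desired bearing or zero length form the polyhedral cone
\[
\Cone=\{x\in K:\ell_k(x)\ge0\ \forall k\}.
\]
The point $p^*$ is interior to $\Cone$ in $K$. Edge $k$ has zero length on the face $\Phi_k=\{x\in\Cone:\ell_k(x)=0\}$. A \textit{flat triangle} is a $3$-cycle of $\mathcal G$ whose nodes are collinear in $p^*$. It has two short sides and one long side. We may orient them so that they have the same desired bearing and the vector of the long side is the sum of the other two.

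\begin{definition}\label{def:loose}
The \textit{collapse set} of edge $k$ is $F_k=\{j\in\mathcal E:\ell_j=0\text{ on }\Phi_k\}$. Edge $k$ is \textit{loose} in the following two cases:

(L1) $d\le3$ and $F_k=\{k\}$;

(L2) $d=2$ and, for some edge $l\ne k$, either $F_k=\{k,l\}$ or $F_k$ is a flat triangle with short sides $k$ and $l$.
\end{definition}

Apart from the flat triangle, $k$ is loose exactly when $(d-1)|F_k|\le2$. Collapse sets are computed by linear programming, since $j\in F_k$ if and only if no $x\in\Cone$ has $\ell_k(x)=0$ and $\ell_j(x)=1$.

By summing points of $\Phi_k$, we find one at which $\ell_j>0$ for all $j\notin F_k$. Hence
\begin{equation}\label{eq:M}
M_k:=\operatorname{span}\Phi_k=\{x\in K:\ell_j(x)=0\ \forall j\in F_k\}.
\end{equation}
Let $c_k=\kappa-\dim M_k\ge1$, let $r_k\ge1$ be the rank of $x\mapsto(y_j(x))_{j\in F_k}$, and put $\delta_k=c_k+r_k/2$.

\begin{Lemma}\label{lem:geo}
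(a) If $k$ is loose, then $c_k=1$.

(b) If $k$ is not loose, then either $\delta_k\ge5/2$, or $d=2$, $c_k=1$, and $F_k$ is a flat triangle with long side $k$. In the latter case both short sides are loose.

(c) $\dist(q,\Phi_k)\le C\ell_k(q)$ for all $q\in\Cone$.
\end{Lemma}
\begin{proof}
(a) Suppose $c_k\ge2$. Then $\Phi_k$ lies in at least two facets of $\Cone$, each of the form $\Phi_j$ with $j\in F_k\setminus\{k\}$. The long side $j$ of a flat triangle in (L2) does not give a facet, because $\ell_j=\ell_k+\ell_l$ implies $\Phi_j\subset\Phi_k$. At most one index remains, a contradiction.

(b) Suppose $\delta_k<5/2$, so that $c_k=1$ and $r_k\le2$. The edge vectors of a forest can be prescribed freely. Thus, if a maximal forest in $F_k$ has $f$ edges, then $(d-1)f\le r_k\le2$. If $f=1$, we have (L1). Otherwise $d=f=2$, and $F_k$ is a pair of edges or a triangle. A planar triangle that is not flat has $r_k=3$. Since $k$ is not loose, it is the long side of a flat triangle. For a short side $l$, the proper face $\Phi_l$ contains the facet $\Phi_k$. Hence $\Phi_l=\Phi_k$, $F_l=F_k$, and $l$ is loose.

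(c) Write $q$ as a nonnegative combination of a fixed finite set of generators of $\Cone$, and delete the generators on which $\ell_k>0$. Their coefficients are at most $C\ell_k(q)$.
\end{proof}

\subsection{Background on diffusions}
We use the following two known results.

\begin{Lemma}[\cite{wang1997}]\label{lem:wang}
Let $U$ be a smooth convex function with bounded gradient on a Euclidean space. The semigroup $Q_t$ of $dX=-\nabla U(X)dt+\sqrt2\,dW$ is symmetric with respect to $e^{-U}dx$, and for bounded measurable $f\ge0$,
\begin{equation}\label{eq:harnack}
(Q_tf(x))^2\le e^{\|x-x'\|^2/(2t)}\,Q_t(f^2)(x').
\end{equation}
\end{Lemma}

The next lemma combines the capacity criterion for recurrence \cite{grigoryan1999,grigoryan2006} with Doob's theorem \cite{kulik2015}.

\begin{Lemma}\label{lem:parabolic}
Let $S$ be a connected Riemannian manifold, possibly incomplete, and let $\pi\propto e^{-U}d\mathrm{vol}$ be a probability measure with $U$ smooth. Suppose there are compactly supported Lipschitz functions $\chi_i$, eventually equal to one on each compact set, with $\int\|\nabla\chi_i\|^2d\pi\to0$. Then, from every starting point, the diffusion generated by $\Delta-\nabla U\cdot\nabla$ has infinite lifetime and visits every nonempty open set at arbitrarily large times, almost surely. Its law converges to $\pi$ in total variation.
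\end{Lemma}

\section{Range-weighted formation control with white-noise disturbances}\label{sec:range}
\subsection{Problem statement}
All agents share a reference orientation, and there are no leaders.

\begin{Assumption}\label{as:noise}
The agents obey $dp_i=u_i\,dt+\sigma\,dW_i$, where $\sigma>0$ and the $W_i$ are independent standard Brownian motions in $\R^d$. The initial positions are deterministic, and no two neighbors start at the same point.
\end{Assumption}

We denote by $X_t\in\X$ the configuration at time $t$ with its centroid subtracted. Its norm is the \textit{scale}, and $X_t/\|X_t\|$ is the \textit{shape}. The leaderless law analyzed in \cite{bae2020} is
\begin{equation}\label{eq:range}
u_i=-\sum_{j\in\mathcal N_i}\frac{I_d-g_{ij}g_{ij}^T}{\|z_{ij}\|}\,g_{ij}^*,\qquad\text{that is,}\qquad u=R_b^Tg^*=-\tfrac12\nabla\|e\|^2 .
\end{equation}

\begin{Problem}
Determine the long-time behavior of the scale and the shape under (\ref{eq:range}).
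\end{Problem}

\subsection{Stability analysis for the range-weighted law}
\begin{Theorem}\label{th:range}
Consider the law (\ref{eq:range}) under Assumptions \ref{as:target}--\ref{as:noise}. Almost surely, neighbors never collide. The process $\|X_t\|/\sigma$ is a Bessel process of dimension $D$. The law of the shape converges in total variation to
\[
\pi(d\theta)\propto\exp\big(-\|e(\theta)\|^2/\sigma^2\big)\,d\theta
\]
on the unit sphere of $\X$. Moreover, $\limsup_{t\to\infty}\|e(t)\|^2=4m$ almost surely, which is the largest possible value.
\end{Theorem}
\begin{proof}
Let $S$ be the unit sphere with the sets $\{z_k=0\}$ removed. These sets are empty or have codimension $d\ge2$, so $S$ is connected. The error depends on the shape only. In polar coordinates $x=s\theta$, the generator is therefore
\[
\frac{\sigma^2}2\Big(\partial_s^2+\frac{D-1}s\partial_s+\frac1{s^2}\mathcal A\Big),\qquad
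\mathcal A=\Delta_S-\nabla_SU\cdot\nabla_S,\qquad U=\frac{\|e\|^2}{\sigma^2}.
\]
Let $\eta_\epsilon(a)$ be $0$ for $a\le\epsilon^2$, $1$ for $a\ge\epsilon$, and affine in $\log a$ in between. As $U$ is bounded, the functions $\prod_k\eta_\epsilon(\|z_k\|)$ have energy $O(1/|\log\epsilon|)$. Thus Lemma \ref{lem:parabolic} applies to the diffusion $\Theta$ generated by $\mathcal A$.

Let $s_t/\sigma$ be an independent Bessel process of dimension $D\ge2$. It does not reach zero, and $\tau_t=\frac{\sigma^2}2\int_0^ts_v^{-2}dv\to\infty$ almost surely \cite{revuz1999}. The skew product $s_t\Theta_{\tau_t}$ has the generator above and has no collisions. The coefficients are smooth away from collisions, so uniqueness in law identifies this process with $X_t$. The convergence in total variation follows by conditioning on $\tau_t$. Finally, the shape returns to every neighborhood of $-p^*/\|p^*\|$, where $\|e\|^2=4m$.
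\end{proof}

\begin{Remark}
White noise is not bounded, so Theorem \ref{th:range} lies outside the hypotheses of \cite{bae2020}. At scale $s$, both the feedback and the noise change the shape at rate $s^{-2}$, and their balance does not depend on $s$. Without the range weights the feedback acts at rate $s^{-1}$, and expansion works in its favor.
\end{Remark}

\section{Bearing-only formation control with white-noise disturbances}\label{sec:only}
\subsection{Problem statement}
We now apply to all agents the law that \cite{bae2020} applies to the followers:
\begin{equation}\label{eq:only}
u_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*).
\end{equation}
It is the negative gradient \cite{tron2016,karimian2019} of
\begin{equation}\label{eq:V}
V=\sum_kV_k,\qquad V_k=\|z_k\|-\ell_k=\tfrac12\|z_k\|\,\|e_k\|^2 .
\end{equation}
Hence $dX=-\nabla V(X)dt+\sigma\,dW$ in $\X$. The drift is bounded, so there is a unique strong solution \cite{veretennikov1981}. By Girsanov's theorem, its law on each finite interval is equivalent to that of Brownian motion. In particular, almost surely no collision occurs.

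\begin{Problem}
Determine the size of $e(t)$ under (\ref{eq:only}), and find all edges $k$ for which $e_k(t)\to0$ almost surely.
\end{Problem}

The drift is invariant under dilations. With $a=\sigma^2/2$, the process $X_{at}/a$ thus solves the same equation with $\sigma^2=2$. The noise intensity only fixes the units of length and time. \textit{In the lemmas and proofs below we take $\sigma^2=2$, unless $\sigma$ is displayed.}

\subsection{Volume and transition estimates}
The function $V$ is convex and positively homogeneous, and it vanishes exactly on $\Cone$. Therefore
\begin{equation}\label{eq:convex}
V(x+x')\le V(x)+V(x'),\qquad \nabla V(x)^Tx=V(x),\qquad \nabla V(x)^T(x-q)\ge0\quad(q\in\Cone).
\end{equation}
From $V_k\cdot(\|z_k\|+\ell_k)=\|y_k\|^2$ we get
\begin{equation}\label{eq:quad}
\|y_k\|^2\le2\|z_k\|V_k,\qquad V_k\le\frac{\|y_k\|^2}{2\ell_k}\quad\text{if }\ell_k>0 .
\end{equation}
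Two consequences are
\begin{equation}\label{eq:w}
\|w(x)\|^2\le C\|x\|V(x),\qquad \dist(x,\Cone)\le C\big(V(x)+\|w(x)\|\big).
\end{equation}
The first holds because $\sum_k\|y_k\|^2\asymp\|w\|^2$. For the second, $\ell_k\ge-V$ shows that $x-w+C(V+\|w\|)p^*\in\Cone$.

Put $\mu(dx)=e^{-V(x)}dx$ and $\Phi_k^h=\{x\in\X:\dist(x,\Phi_k)\le h\}$.

\begin{Lemma}\label{lem:vol}
For $R\ge1$ and $0<h\le R$,
\[
cR^\nu\le\mu(B_R)\le\int_{B_R}e^{-V/4}dx\le CR^\nu,\qquad
\int_{B_R\cap\Phi_k^h}e^{-V/2}dx\le CR^\nu(h/R)^{\delta_k}.
\]
\end{Lemma}
\begin{proof}
Write $x=q+w$ with $q\in K$. On $B_R$ we have $V\ge c\|w\|^2/R$. Integration over $w$ and $q$ gives the upper bound $CR^{r/2}R^\kappa$. For the lower bound, take $q$ within $cR$ of $Rp^*/(2\|p^*\|)$ and $\|w\|\le c\sqrt R$, with $c$ small. Then all $\ell_j$ are of order $R$, and $V\le C$ by (\ref{eq:quad}).

On $B_R\cap\Phi_k^h$ we have $\|z_j\|\le2h$ for $j\in F_k$. By (\ref{eq:quad}),
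\[
V\ge c\Big(\frac{\|w\|^2}R+\frac1h\sum_{j\in F_k}\|y_j(w)\|^2\Big),
\]
so the integral over $w$ is at most $Ch^{r_k/2}R^{(r-r_k)/2}$. Also, $q\in B_R$ lies within $h$ of $M_k$, so it ranges over a volume at most $Ch^{c_k}R^{\kappa-c_k}$.
\end{proof}

Let $Q_t$ be the semigroup of $X$. Replacing $\|z_k\|$ in $V_k=\|z_k\|-\ell_k$ by $(\|z_k\|^2+\epsilon^2)^{1/2}$ gives smooth convex potentials whose gradients converge boundedly and pointwise to $\nabla V$. By Girsanov's theorem, their transition probabilities converge in total variation. Hence $Q_t$ satisfies (\ref{eq:harnack}), is $\mu$-symmetric, and preserves $\mu$. By symmetry, its density with respect to $\mu$ has a version satisfying
\begin{equation}\label{eq:CK}
\rho_{2s}(x,x')=\int\rho_s(x,v)\rho_s(x',v)\,\mu(dv)\qquad\text{for all }x,x'.
\end{equation}

\begin{Lemma}\label{lem:kernel}
The following hold, with constants independent of $x$ and $x'$.

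(a) For $q\in\Cone$ and $t,\lambda>0$,
\[
\PP_x\Big(\sup_{s\le t}\|X_s-q\|\ge\lambda\Big)\le2^{D/2}\exp\Big(\frac{\|x-q\|^2}{4t}-\frac{\lambda^2}{8t}\Big).
\]

(b) For $t\ge2$, $\rho_t(x,x')\le Ct^{-\nu/2}e^{(V(x)+V(x'))/2}$.

(c) For each $L>0$ there is $c(L)>0$ such that $\rho_t(x,x')\ge c(L)t^{-\nu/2}$ for $t\ge2$ and $x,x'\in B_{L\sqrt t}$.
\end{Lemma}
\begin{proof}
(a) The function $\psi(s,x)=(t+s)^{-D/2}\exp\big(\|x-q\|^2/(4(t+s))\big)$ satisfies $\partial_s\psi+\Delta\psi=0$, and $\nabla V^T\nabla\psi\ge0$ by (\ref{eq:convex}). Apply the maximal inequality to the nonnegative supermartingale $\psi(s,X_s)$.

(b) Let $s=t/2$. Integrate (\ref{eq:harnack}) at time $s$ over $x'\in x+B_{\sqrt s}$, and use the invariance of $\mu$:
\[
(Q_sf(x))^2\,\mu(x+B_{\sqrt s})\le e^{1/2}\int f^2d\mu .
\]
By subadditivity and Lemma \ref{lem:vol}, $\mu(x+B_{\sqrt s})\ge ce^{-V(x)}s^{\nu/2}$. Thus $\|\rho_s(x,\cdot)\|_{L^2(\mu)}^2\le Ce^{V(x)}s^{-\nu/2}$. Now apply the Cauchy--Schwarz inequality in (\ref{eq:CK}).

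(c) Again let $s=t/2$. By (a), there is $b=b(L)\ge1$ such that $B=B_{b\sqrt t}$ satisfies $Q_s1_B(x)\ge1/2$. Let $B'$ be the part of $B$ where $\rho_s(x,\cdot)\le\rho_s(x',\cdot)$, and let $B''=B\setminus B'$. By (\ref{eq:harnack}),
\begin{align*}
\int_B\min\{\rho_s(x,\cdot),\rho_s(x',\cdot)\}\,d\mu&=Q_s1_{B'}(x)+Q_s1_{B''}(x')\\
&\ge Q_s1_{B'}(x)+e^{-4L^2}(Q_s1_{B''}(x))^2\ge e^{-4L^2}/16 .
\end{align*}
By (\ref{eq:CK}) and the Cauchy--Schwarz inequality, $\rho_t(x,x')$ is at least the square of this number divided by $\mu(B)\le Cb^\nu t^{\nu/2}$.
\end{proof}

For the fixed initial state, part (b) reads
\begin{equation}\label{eq:density}
\PP(X_t\in A)\le Ct^{-\nu/2}\int_Ae^{-V/2}dx,\qquad t\ge2 .
\end{equation}
For $t\ge3$, define the typical set $\Typ_t=\{x:\|x\|\le\sqrt t\log t,\ V(x)\le\log^2t\}$. By (\ref{eq:w}),
\begin{equation}\label{eq:near}
V(x)+\|w(x)\|+\dist(x,\Cone)\le Ct^{1/4}\log^2t\qquad\text{for }x\in2\Typ_t .
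\end{equation}

\begin{Lemma}\label{lem:typ}
We have $\PP(X_t\notin\Typ_t)\le Ce^{-c\log^2t}$. Almost surely, $X_t\in2\Typ_t$ and $\|X_t-X_{\lfloor t\rfloor}\|\le\log t$ for all large $t$.
\end{Lemma}
\begin{proof}
Let $R=\sqrt t\log t$. Lemma \ref{lem:kernel}(a) bounds $\PP(\|X_t\|>R)$. By (\ref{eq:density}) and Lemma \ref{lem:vol}, the probability that $X_t\in B_R$ and $V(X_t)>\log^2t$ is at most $C(\log t)^\nu e^{-(\log^2t)/4}$. This proves the first claim. The drift is bounded, so the oscillation of $X$ on a unit interval has Gaussian tails. Apply the Borel--Cantelli lemma at integer times, and use that $V$ is Lipschitz.
\end{proof}

\subsection{Stability analysis in probability}
\begin{Theorem}\label{th:prob}
Consider the law (\ref{eq:only}) under Assumptions \ref{as:target}--\ref{as:noise}, with any $\sigma>0$.

(a) For every $T>0$,
\[
\frac1T\int_0^T\E\sum_k\|z_k^*\|\,\|e_k(t)\|^2dt\le2\|p^*\|\Big(\frac{2\|X_0\|}T+\sigma\sqrt{\frac DT}\Big).
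\]

(b) The error has exact order $t^{-1/4}$ in probability:
\[
\lim_{L\to\infty}\ \liminf_{t\to\infty}\ \PP\big(L^{-1}\le t^{1/4}\|e(t)\|\le L\big)=1 .
\]

(c) The scale satisfies $\E\|X_t\|^2/t\to\sigma^2(D-r/2)$.
\end{Theorem}
\begin{proof}
(a) Away from collisions, $g_k^{*T}e_k=-\|e_k\|^2/2$. For $q\in K$ this gives
\begin{equation}\label{eq:push}
-\nabla V^Tq=\tfrac12\sum_k\ell_k(q)\|e_k\|^2 .
\end{equation}
Let $\phi=-\nabla V^Tp^*=\frac12\sum_k\|z_k^*\|\|e_k\|^2$. Then $\E\int_0^T\phi\,dt=\E\,p^{*T}(X_T-X_0)$. By It\^o's formula and (\ref{eq:convex}),
\begin{equation}\label{eq:ito}
\E\|X_T\|^2=\|X_0\|^2+\sigma^2DT-2\int_0^T\E V(X_t)\,dt .
\end{equation}
Hence $\E\|X_T\|\le\|X_0\|+\sigma\sqrt{DT}$, and (a) follows.

(b) The function $\phi e^{-V/2}\ge0$ is twice the derivative of $e^{-V/2}$ along $p^*$. Integrate it by parts against a nonnegative cutoff that equals one on $B_R$, vanishes outside $B_{2R}$, and has slope at most $1/R$. Lemma \ref{lem:vol} gives $\int_{B_R}\phi e^{-V/2}dx\le CR^{\nu-1}$. By (\ref{eq:density}),
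\begin{equation}\label{eq:ms}
\E\big[\|e(t)\|^2\,1_{B_R}(X_t)\big]\le Ct^{-\nu/2}R^{\nu-1}.
\end{equation}
Take $R=b\sqrt t$ with $b\ge1$, so that $\PP(X_t\notin B_R)\le Cb^{-2}$. Markov's inequality gives
\[
\PP(\|e(t)\|>Lt^{-1/4})\le Cb^{-2}+Cb^{\nu-1}L^{-2}.
\]
In the other direction, $\|y_k\|\le\|z_k\|\|e_k\|$ implies $\|w\|\le CR\|e\|$ on $B_R$. Thus (\ref{eq:density}) gives
\[
\PP(\|e(t)\|<L^{-1}t^{-1/4})\le Cb^{-2}+Ct^{-\nu/2}(b\sqrt t)^\kappa(bt^{1/4}/L)^r=Cb^{-2}+Cb^DL^{-r}.
\]
Let $L\to\infty$ and then $b\to\infty$.

(c) By (\ref{eq:V}), (\ref{eq:convex}), and (\ref{eq:push}) with $q=x-w$,
\[
2V-\nabla V^Tw=\tfrac12\sum_k\big(V_k+\ell_k(w)\big)\|e_k\|^2 .
\]
The expectation of this quantity at $X_t$ tends to zero. Indeed, the contribution of $\Typ_t$ is $O(t^{-1/4}\log^{\nu+1}t)$ by (\ref{eq:near}) and (\ref{eq:ms}). The rest vanishes by the Cauchy--Schwarz inequality and Lemma \ref{lem:typ}, since $\E\|X_t\|^4=O(t^2)$ by Lemma \ref{lem:kernel}(a). The same splitting gives $\E\|w(X_t)\|^2=o(t)$. Now
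\[
\E\|w(X_T)\|^2=\|w(X_0)\|^2+2rT-2\int_0^T\E[\nabla V^Tw]\,dt
\]
yields $2\int_0^T\E V\,dt=rT+o(T)$. Substitute this in (\ref{eq:ito}) with $\sigma^2=2$, and rescale.
\end{proof}

\begin{Remark}
Decay on average is not special to white noise. Let $\dot X=-\nabla V(X)+f(t)$ with $f$ locally integrable, suppose collisions occupy a null set of times, and put $N(t)=\int_0^tf$ and $Y=X-N$. Convexity gives $\frac12\frac d{dt}\|Y\|^2\le V(N)$, while $\frac d{dt}p^{*T}Y=\phi$. Hence
\[
\int_0^T\phi\,dt\le\|p^*\|\Big(2\|X_0\|+\Big(2\int_0^TV(N(t))\,dt\Big)^{1/2}\Big).
\]
So the time average of $\|e\|^2$ tends to zero whenever that of $f$ does, whatever the amplitude of $f$.
\end{Remark}

\subsection{Almost sure stability analysis}
Theorem \ref{th:prob} allows rare large errors. The main theorem decides, for each edge, whether they eventually stop.

\begin{Theorem}\label{th:main}
Consider the law (\ref{eq:only}) under Assumptions \ref{as:target}--\ref{as:noise}, with any $\sigma>0$. The following hold almost surely.

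(a) If edge $k$ is not loose, then $g_k(t)\to g_k^*$ and $\|z_k(t)\|\to\infty$.

(b) If no edge is loose, then $\|e(t)\|=O(t^{-1/4}\log^{\nu+1}t)$.

(c) If edge $k$ is loose, then $z_k(t)$ visits every nonempty open subset of $\R^d$ at arbitrarily large times. In particular, $\liminf_{t\to\infty}\|z_k(t)\|=0$ and $\limsup_{t\to\infty}\|e_k(t)\|=2$.
\end{Theorem}

\begin{proof}[Proof of (a) and (b)]
We treat the two cases of Lemma \ref{lem:geo}(b).

\textit{Case 1: $\delta_k\ge5/2$.} For a large integer $i$, put
\[
T=2^i,\qquad h=i^{-2\nu}\sqrt T,\qquad R=\sqrt{3T}\log(3T)\asymp i\sqrt T .
\]
Let $H_i$ be the event that $X$ visits $\Phi_k^h$ during $[T,2T]$. Apply Lemma \ref{lem:kernel}(a) with $t=h^2$ and with $q$ the nearest point of $\Phi_k$. For a suitable constant $b$, a path started in $\Phi_k^h$ stays in $\Phi_k^{bh}$ for a time $h^2\le T$ with probability at least $1/2$. By the strong Markov property, (\ref{eq:density}), and Lemmas \ref{lem:vol} and \ref{lem:typ},
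\[
\frac{h^2}2\,\PP(H_i)\le\int_T^{3T}\PP(X_t\in\Phi_k^{bh})\,dt\le CT\big(i^\nu(h/R)^{5/2}+e^{-ci^2}\big).
\]
Since $T/h^2=i^{4\nu}$ and $h/R\asymp i^{-2\nu-1}$, we get $\PP(H_i)\le Ci^{-5/2}$. By the Borel--Cantelli lemma, $\dist(X_t,\Phi_k)\ge c\sqrt t\log^{-2\nu}t$ for all large $t$.

By Lemma \ref{lem:typ} and (\ref{eq:near}), the distance from $X_t$ to $\Cone$ is of smaller order. Lemma \ref{lem:geo}(c), applied to the nearest point of $\Cone$, therefore gives
\[
\|z_k(t)\|\ge\ell_k(X_t)\ge c\sqrt t\log^{-2\nu}t
\]
for all large $t$. By (\ref{eq:V}), $\|e_k\|^2\le2V/\|z_k\|\le Ct^{-1/2}\log^{2\nu+2}t$. If no edge is loose, Case 1 covers all edges, which proves (b).

\textit{Case 2: $d=2$, $c_k=1$, and $F_k$ is a flat triangle with long side $k$ and short sides $j,l$.} Write $x=x'+v$ with $x'\in M_k$ and $v\in M_k^\perp$. These spaces have dimensions $\kappa-1$ and $r+1$. The maps $w,z_j,z_l$ vanish on $M_k$. On $M_k^\perp$, the map $(z_j,z_l)$ is onto $\R^4$, and $(w,z_j,z_l)$ is injective by (\ref{eq:M}).

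Suppose $x\in\Typ_t$ and $\|z_k\|\le\log^3t$. Then
\[
\|z_j\|+\|z_l\|=V_j+V_l+\ell_k\le2\log^3t,
\]
and so $\|v\|\le Ct^{1/4}\log^2t$ by (\ref{eq:near}). Up to powers of $\log t$, the set of such $x$ has volume at most $Ct^{(\kappa-1)/2+(r-3)/4}=Ct^{\nu/2-5/4}$. By (\ref{eq:density}), the probability that $X_t$ lies in it is summable over integer $t$. With Lemma \ref{lem:typ}, we obtain $\|z_k(t)\|\ge\frac12\log^3t$ and $\|e_k(t)\|^2\le C/\log t$ for all large real $t$.
\end{proof}

\begin{proof}[Proof of (c)]
It suffices to treat a fixed open ball $O\subset\R^d$, since countably many balls form a base. Put $\beta=(d+1)/2$ in case (L1) and $\beta=7/4$ in case (L2). In both cases $\beta\le2$.

\textit{Step 1: a target set at each scale.} By Lemma \ref{lem:geo}(a), $\dim M_k=\kappa-1$ and $\dim M_k^\perp=r+1$. Choose a closed ball $\Omega$ of the space $M_k$ on which $\ell_j>0$ for all $j\notin F_k$. If $\kappa=1$, then $F_k=\mathcal E$ and $\Omega=\{0\}$. The map $z_k$ in case (L1), and the map $(z_k,z_l)$ in case (L2), is surjective and vanishes on $M_k$. Complete it by further coordinates $\zeta$ to a linear coordinate system on $M_k^\perp$.

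Let $A_R$ be the set of points $x'+v$, with $x'\in R\Omega$ and $v\in M_k^\perp$, such that
\[
z_k\in O,\qquad\|\zeta\|\le\sqrt R,
\]
and, in case (L2), also
\[
\sqrt R\le\ell_l\le2\sqrt R,\qquad\|y_l\|\le R^{1/4}.
\]
Then $\|v\|\le C\sqrt R$. For large $R$, each edge $j\notin F_k$ has $\ell_j\ge cR$ and $\|y_j\|\le C\sqrt R$, so $V_j\le C$ by (\ref{eq:quad}). Also $V_k\le C$, and in case (L2) $V_l\le1/2$. The long side of a flat triangle contributes at most $V_k+V_l$. Multiplying the ranges of the coordinates, we conclude that
\begin{equation}\label{eq:A}
A_R\subset B_{CR},\qquad V\le C\text{ on }A_R,\qquad\mu(A_R)\asymp R^{\nu-\beta}.
\end{equation}

\textit{Step 2: a return estimate.} Write $A=A_R$. We claim that
\begin{equation}\label{eq:return}
\int_AQ_{2s}1_A\,d\mu\le C\mu(A)\,\frac{R^{2-\beta}}s\qquad(1\le s\le R^2).
\end{equation}
The idea is to spread $A$ by translations of bounded potential. Put $b=\sqrt s$ and $\xi=ap^*+\eta$. Here $a$ is uniform on $[b,2b]$, $\eta$ is independent and uniform on $B_{c_0\sqrt b}$, and $c_0$ is a small constant. Then $\|\xi\|\le Cb$, and $V(\xi)\le C$ by (\ref{eq:quad}).

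Let $\omega=\sup_x\PP(x-\xi\in A)$. The event $x-\xi\in A$ confines $y_k(\eta)$ to a set of bounded diameter. In case (L2), it also confines $y_l(\eta)$ to an interval of length $2R^{1/4}$. Given $\eta$, it confines $a$ to an interval of bounded length. A fixed linear image of $\eta$ of rank $f$ has density at most $Cb^{-f/2}$ on its range. Hence
\[
\omega\le Cb^{-(d-1)/2}b^{-1}=Cs^{-\beta/2}\quad\text{in (L1)},\qquad
\omega\le CR^{1/4}b^{-1}b^{-1}\quad\text{in (L2)}.
\]
In both cases $\omega\le CR^{2-\beta}/s$, because $\beta\le2$ and $s\le R^2$.

Apply (\ref{eq:harnack}) with $x'=x+\xi$. By subadditivity, $e^{-V(x)}\le Ce^{-V(x+\xi)}$. For bounded $f\ge0$ in $L^2(\mu)$, we obtain
\begin{align*}
\int_A(Q_sf)^2d\mu&\le C\,\E\int_AQ_s(f^2)(x+\xi)\,e^{-V(x+\xi)}dx\\
&=C\int Q_s(f^2)(x)\,\PP(x-\xi\in A)\,\mu(dx)\le C\omega\int f^2d\mu .
\end{align*}
Thus the operator $1_AQ_s$ on $L^2(\mu)$ has squared norm at most $C\omega$, and so does its adjoint. Applying the adjoint to $1_A$ gives $\int(Q_s1_A)^2d\mu\le C\omega\mu(A)$. By symmetry, this is (\ref{eq:return}).

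\textit{Step 3: second moments.} For $i\ge i_0$, with $i_0$ large, put $R_i=2^i$ and
\[
Z_i=\int_{R_i^2}^{2R_i^2}1_{A_{R_i}}(X_t)\,dt .
\]
By (\ref{eq:A}) and Lemma \ref{lem:kernel}(b),(c), $\E Z_i\asymp R_i^{2-\beta}$. If $i<i'$, the two time intervals are at least $R_{i'}^2/2$ apart. Since $V\le C$ on both target sets, the Markov property and Lemma \ref{lem:kernel}(b) give
\[
\E[Z_iZ_{i'}]\le C\,\E Z_i\;R_{i'}^{2-\nu}\mu(A_{R_{i'}})\le C\,\E Z_i\,\E Z_{i'} .
\]
For a single scale $R=R_i$, the Markov property, Lemma \ref{lem:kernel}(b), and (\ref{eq:return}) give
\[
\E Z_i^2\le CR^{2-\nu}\int_0^{R^2}\!\!\int_AQ_s1_A\,d\mu\,ds
\le CR^{2-\beta}\big(1+R^{2-\beta}\log R\big)\le Ci\,(\E Z_i)^2 .
\]
Define
\[
S_I=\sum_{i=i_0}^I\frac{Z_i}{i\,\E Z_i},\qquad\Lambda_I=\E S_I=\sum_{i=i_0}^I\frac1i .
\]
Then $\Lambda_I\to\infty$ and $\E S_I^2\le C(\Lambda_I+\Lambda_I^2)$. The Paley--Zygmund inequality gives $\PP(S_I\ge\Lambda_I/2)\ge c$ for all large $I$. As $S_I$ is nondecreasing, it diverges with probability at least $c$, and then infinitely many $Z_i$ are positive. Hence the event
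\[
\Gamma=\{z_k(X_t)\in O\text{ for an unbounded set of times }t\}
\]
has positive probability.

\textit{Step 4: a zero--one law.} The event $\Gamma$ is shift invariant, so $\gamma(x)=\PP_x(\Gamma)$ satisfies $Q_t\gamma=\gamma$. Use $\gamma^2\le\gamma$ in (\ref{eq:harnack}) and let $t\to\infty$. This gives $\gamma(x)\ge\gamma(X_0)^2>0$ for every $x$. By L\'evy's zero--one law, $\gamma(X_t)\to1_\Gamma$ almost surely along integer times. Therefore $\PP(\Gamma)=1$.
\end{proof}

\begin{Corollary}\label{cor}
Under the hypotheses of Theorem \ref{th:main}, $e(t)\to0$ almost surely if and only if no edge is loose. This holds if $d\ge4$, and also if $n\ge3$ and the target is infinitesimally bearing rigid.
\end{Corollary}
\begin{proof}
Only the last claim needs an argument. If $\kappa=1$, then $\Phi_k=\{0\}$ and $F_k=\mathcal E$ for every $k$. With $n\ge3$, a loose edge would force $\mathcal G$ to be a path with two edges or a flat triangle. Both have $\kappa=2$.
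\end{proof}

\begin{Remark}
The convergence is paid for by expansion. It concerns directions, not positions, and it presumes that neighbors stay visible to each other. Expansion alone does not explain it: the law (\ref{eq:range}) has $\E\|X_t\|^2\sim D\sigma^2t$, which exceeds the rate in Theorem \ref{th:prob}(c), and its error persists.
\end{Remark}

\section{Examples}\label{sec:ex}
The following examples are evaluated directly from the theorems.

\subsection{A rigid formation}
The leaderless example of \cite{bae2020} is a rigid planar formation of five agents, so $D=8$ and $r=7$. Under (\ref{eq:range}), $\E\|X_t\|^2\sim8\sigma^2t$, and the shape keeps returning near the point reflection of the target. Under (\ref{eq:only}), $\E\|X_t\|^2\sim\frac92\sigma^2t$, and all bearings converge almost surely.

\subsection{Flexible formations under the bearing-only law}
\textit{Trees.} Every edge can collapse alone. No bearing converges if $d\le3$, and all bearings converge if $d\ge4$.

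\textit{A square.} For the $4$-cycle with a square target, each collapse set is a pair of opposite sides. If the agents move in the plane, no bearing converges. If they move in $\R^3$ with the same target, all four converge.

\textit{Planar grids.} Take a rectangular grid with $a\ge2$ rows and $b\ge2$ columns of agents and no diagonals. The gaps between consecutive rows and columns are free coordinates on $\Cone$. A horizontal edge has $|F_k|=a$, and a vertical edge has $|F_k|=b$. All bearings converge exactly when $a,b\ge3$, although the grid is not rigid. In a ladder with at least three rungs, the rungs converge and the rails do not.

\textit{A spatial pentagon.} Take a $5$-cycle in $\R^3$ in which any three desired bearings are linearly independent. Then $\kappa=2$, and a nonzero point of $K$ has at most one zero edge. Each of the two boundary rays of $\Cone$ collapses a single edge, and the other three edges have $F_k=\mathcal E$. Exactly three of the five bearings converge.

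\section{Conclusion}\label{sec:con}
This paper determined the long-time behavior of two leaderless bearing-based laws for single integrators on connected undirected graphs, with feasible bearings and independent isotropic white noises of a common intensity. The range-weighted law keeps a persistent error. The bearing-only law expands the formation and drives the error to zero in probability at the rate $t^{-1/4}$. Under that law, a bearing converges almost surely exactly when its edge is not loose. The condition is independent of the noise intensity and can be checked by linear programming.

The almost sure analysis relies on reversibility. It remains open how the condition changes for unequal noise intensities, for bounded random disturbances, and for directed graphs.

\begin{thebibliography}{99}
\bibitem{zhao2016} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 5, pp. 1255--1268, 2016.
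\bibitem{tron2016} R. Tron, J. Thomas, G. Loianno, K. Daniilidis, and V. Kumar, ``Bearing-only formation control with auxiliary distance measurements, leaders, and collision avoidance,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{zhao2019} S. Zhao, Z. Li, and Z. Ding, ``Bearing-only formation tracking control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 11, 2019.
\bibitem{karimian2019} A. Karimian and R. Tron, ``Bearing-only consensus and formation control under directed topologies,'' arXiv:1910.00183, 2019.
\bibitem{bae2020} Y.-B. Bae, S.-H. Kwon, Y.-H. Lim, and H.-S. Ahn, ``Distributed bearing-based formation control and network localization with exogenous disturbances,'' arXiv:2007.07458, 2020.
\bibitem{trinh2026} M. H. Trinh, C. V. Nguyen, Q. V. Tran, and T. V. Pham, ``Adaptive stabilization of a leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355, 2026.
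\bibitem{marina2026} H. Garc\'ia de Marina, ``A geometric theory of inconsistent measurements in distributed formation control,'' arXiv:2612.32482, 2026.
\bibitem{pinsky2009} R. G. Pinsky, ``Transience/recurrence for normally reflected Brownian motion in unbounded domains,'' \emph{Ann. Probab.}, vol. 37, 2009.
\bibitem{bresar2023} M. Bre\v{s}ar, A. Mijatovi\'c, and A. Wade, ``Brownian motion with asymptotically normal reflection in unbounded domains: from transience to stability,'' arXiv:2303.06916, 2023.
\bibitem{chatterjee2009} S. Chatterjee and S. Pal, ``A combinatorial analysis of interacting diffusions,'' arXiv:0902.4762, 2009.
\bibitem{wang1997} F.-Y. Wang, ``Logarithmic Sobolev inequalities on noncompact Riemannian manifolds,'' \emph{Probab. Theory Related Fields}, vol. 109, pp. 417--424, 1997.
\bibitem{dvoretzky1951} A. Dvoretzky and P. Erd\H{o}s, ``Some problems on random walk in space,'' in \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951, pp. 353--367.
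\bibitem{kochen1964} S. Kochen and C. Stone, ``A note on the Borel--Cantelli lemma,'' \emph{Illinois J. Math.}, vol. 8, pp. 248--251, 1964.
\bibitem{grigoryan1999} A. Grigor'yan, ``Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds,'' \emph{Bull. Amer. Math. Soc.}, vol. 36, pp. 135--249, 1999.
\bibitem{grigoryan2006} A. Grigor'yan, ``Heat kernels on weighted manifolds and applications,'' \emph{Contemp. Math.}, vol. 398, pp. 93--191, 2006.
\bibitem{kulik2015} A. Kulik and M. Scheutzow, ``A coupling approach to Doob's theorem,'' \emph{Rend. Lincei Mat. Appl.}, vol. 26, pp. 83--92, 2015.
\bibitem{revuz1999} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{veretennikov1981} A. Yu. Veretennikov, ``On strong solutions and explicit formulas for solutions of stochastic integral equations,'' \emph{Math. USSR-Sb.}, vol. 39, pp. 387--403, 1981.
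\end{thebibliography}
\end{document}
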